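# A Sharp Threshold for Gibbs Oscillations in the Total Variation Based Wavelet Shrinkage Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid model of Zeng, Li and Ng splits an image into a cartoon, penalized by $\beta$ times its total variation, and a detail part, penalized by $\alpha$ times the $\ell^1$ norm of its wavelet coefficients. It was observed numerically to remove Gibbs oscillations. We determine when it does so as $\alpha,\beta\to0$. We work on the torus, with compactly supported orthonormal wavelets of Hölder regularity above one and noise of size $o(\min(\alpha,\beta))$ in the dual norm of BV. Gibbs oscillations are measured by excess variation of non-vanishing amplitude. The model is free of them for all BV images if and only if $\beta/\alpha$ stays bounded. For piecewise smooth images whose edges are curved or have irrational slope, the transition is at $\beta=\kappa_c\,\alpha\log_2(1/\alpha)$, where $\kappa_c$ is given explicitly by half-plane integrals of the wavelets. Below it no such image oscillates, and the squared error is $o(\alpha)$. Above it some do, and their squared error is at least of order $\alpha$.

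**AMS subject classifications:** 42C40, 49J45, 26B30, 94A08

**Key words:** Gibbs oscillation, total variation, wavelet shrinkage, infimal convolution, image decomposition.

## 1 Introduction

Wavelet shrinkage [9] and total variation regularization [15] are two classical nonlinear methods of image denoising, and their defects are complementary. Shrinkage keeps fine detail but surrounds edges with Gibbs oscillations [7]. Total variation keeps edges clean but flattens detail. Many schemes combine the two in the hope of avoiding both defects; see for instance [5, 10, 17]. Given an observation $y=f+b$ of an image $f$, Zeng, Li and Ng [19] proposed to solve

$$\min_{w,r}\ \frac12\|y-w-r\|_2^2+\alpha\sum_\lambda|\langle r,\psi_\lambda\rangle|+\beta\,TV(w) \tag{1.1}$$

and to return $u=w+r$. They proved that alternating minimization converges strongly, and they reported from experiments that the Gibbs oscillations disappear.

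It is not clear why this should happen. Nothing in (1.1) penalizes the variation of $u$ directly, and there is no evident maximum principle. In two dimensions the two penalties also have the same scaling, so the wavelet part competes for an edge at every scale.

The existing theory treats the two methods separately. The Gibbs phenomenon is well understood for linear wavelet expansions [11, 13, 16]. For thresholding, the variation of the output is at most a constant times that of the input [2, 6], which neither excludes oscillations nor produces them. For total variation denoising, level sets converge as the parameter and the noise vanish, under a source condition [4]. We know of no theorem on Gibbs oscillations for (1.1).

The goal of this paper is to decide when the model oscillates. We call a sequence of restorations Gibbs-free if, after oscillations of vanishing amplitude are discarded, its variation does not exceed that of $f$ in the limit (Definition 2.1). Under the assumptions of Sections 2.1 and 2.2, there are two thresholds.

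1. The model is Gibbs-free for every $f\in BV$ if and only if $\beta/\alpha$ is bounded (Theorems 4.1 and 5.1).
2. For piecewise smooth images with curved or irrationally sloped edges (Definition 2.2), the critical value of $\beta/(\alpha\log_2(1/\alpha))$ is

$$\kappa_c=\frac12\min_{|\nu|=1}\sigma(\nu),\qquad \sigma(\nu)=\sum_{l=1}^3\int_{\mathbb R}\Big|\int_{x\cdot\nu>t}\psi^l(x)\,dx\Big|\,dt, \tag{1.2}$$

where $\psi^1,\psi^2,\psi^3$ are the mother wavelets. Below $\kappa_c$ all these images are restored without Gibbs oscillations, and above it some are not (Theorem 5.3).

We also identify the cartoon. Below the threshold, if $\beta/\alpha\to\infty$, its limit points are functions whose gradient is closest to the jump part of $Df$. In addition, pure thresholding oscillates along every oblique $C^1$ edge, for each wavelet in our class (Corollary 5.1).

The constant has a simple meaning. In the wavelet part, a unit jump of unit length costs $\alpha\sigma(\nu)$ at each of $\log_2(1/\alpha)$ scales. In the cartoon it costs at most $2\beta$: once for the jump, and once for returning smoothly to zero. This comparison alone cannot rule out oscillations, because an oscillating layer along the whole edge has energy $O(\alpha)$, which is of lower order. We reach precision $o(\alpha)$ by building a dual field with the sharp constant and using it in a hole-filling iteration over scales. The iteration is of Widman's type [18], and our truncation argument is in the spirit of Bénilan and Crandall [3]. The detection of jumps by critical Besov quantities is studied in [12].

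The paper is organized as follows. Section 2 gives the setting, and Section 3 constructs the dual field. Section 4 proves that oscillations are absent below the thresholds, and Section 5 that they are present above them. Section 6 concludes.

## 2 Preliminaries and discussions

### 2.1 Wavelets and the BV space

Let $\Omega=\mathbb R^2/\mathbb Z^2$ and $TV(g)=|Dg|(\Omega)$. We refer to [1] for BV functions. Let $\phi,\psi$ be a compactly supported orthonormal scaling function and wavelet of class $C^{1,2\gamma}$, with $0<\gamma<1/2$. Daubechies wavelets with at least three vanishing moments qualify. The regularity implies that $\psi$ has two vanishing moments [8].

Put $\psi^1=\psi\otimes\phi$, $\psi^2=\phi\otimes\psi$ and $\psi^3=\psi\otimes\psi$. For $\lambda=(j,k,l)$ with $|\lambda|:=j\ge0$, let $\psi_\lambda$ be the periodization of $2^j\psi^l(2^jx-k)$. We write $g_\lambda=\langle g,\psi_\lambda\rangle$ and $\|g\|_{\ell^1}=\sum_\lambda|g_\lambda|$. The projection onto the constants and the levels $j<J$ is $P_J$.

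We have $\psi^l=-\operatorname{div}\Psi^l$ for a compactly supported $C^1$ field $\Psi^l$ of mean zero. If $\Psi_\lambda$ is the periodization of $\Psi^l(2^jx-k)$, then $g_\lambda=\int\Psi_\lambda\cdot Dg$. The following standard bounds result:

$$\sum_{|\lambda|=j}|g_\lambda|\le C\min\{2^j\|g\|_{L^1},\,TV(g),\,2^{-j}TV(\nabla g)\},\qquad TV(g)\le C\|g\|_{\ell^1}, \tag{2.1}$$

$$|g_\lambda|\le C2^{-|\lambda|}\|g\|_\infty,\qquad \sum_{|\lambda|\ge J}g_\lambda^2\le C2^{-J}\|g\|_\infty TV(g). \tag{2.2}$$

In particular, $\|g\|_{\ell^1}<\infty$ implies $g\in W^{1,1}$. Let $K_\rho$ be convolution with a standard even mollifier of radius $\rho$.

**Lemma 2.1.** *Let $K=K_\rho$ with $\rho=2^{-i}$, and let $j=|\lambda|$. Then $\|K\psi_\lambda-\psi_\lambda\|_{\ell^1}\le C2^{-\gamma(i-j)}$ if $j\le i$, and $\|K\psi_\lambda\|_{\ell^1}\le C2^{-\gamma(j-i)}$ if $j>i$.*

*Proof.* Let $G$ be supported in a fixed disc, and let $g$ be the periodization of $t^{-1}G((x-x_0)/t)$, with $t\le1$. At a scale $s\le t$, $g$ has $O(t^2/s^2)$ coefficients of size $O((s/t)^{2+\gamma})\|G\|_{C^{1,\gamma}}$. At a scale $s>t$ it has $O(1)$ coefficients of size $O(t/s)\|G\|_\infty$. Hence $\|g\|_{\ell^1}\le C\|G\|_{C^{1,\gamma}}$.

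For $j\le i$, take $t=2^{-j}$ and $G=K_{\rho/t}\psi^l-\psi^l$, whose norm is $O((\rho/t)^\gamma)$. For $j>i$, take $t=\rho$ and use $K\psi_\lambda=-\operatorname{div}K\Psi_\lambda$, which gives a norm $O(4^{i-j})$. □

### 2.2 Basic properties of the model

Fix $f\in BV(\Omega)$. We consider sequences of parameters and of noises $b_n\in L^2$ such that

$$\alpha_n,\beta_n\to0,\qquad \|b_n\|_*:=\sup_{TV(g)\le1}\langle b_n,g\rangle=o(\min(\alpha_n,\beta_n)). \tag{2.3}$$

By (2.1), Gaussian white noise of level $\epsilon$, projected on $O(\log(1/\epsilon))$ levels, has $\|b\|_*=O(\epsilon\log^{3/2}(1/\epsilon))$ with probability tending to one.

We usually drop the index $n$. Let $(w,r)$ be any minimizer of (1.1), where $r$ is required to have mean zero. Put

$$u=w+r,\qquad e=u-f,\qquad \Lambda=\beta/\alpha,\qquad L=\log_2(1/\alpha),\qquad \kappa=\Lambda/L.$$

The optimality conditions say that $r$ is the soft shrinkage of $y-w$ and that, for every pair $(w',r')$,

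$$\alpha\|r\|_{\ell^1}+\beta TV(w)-\alpha\|r'\|_{\ell^1}-\beta TV(w')\le\langle b-e,\,u-w'-r'\rangle. \tag{2.4}$$

Take $(w',r')=(f,0)$ and use

$$\langle b,e\rangle\le\|b\|_*\big(TV(f)+TV(w)+C\|r\|_{\ell^1}\big). \tag{2.5}$$

This gives

$$\|e\|_2^2\le C\beta,\qquad \|r\|_{\ell^1}\le C\Lambda,\qquad TV(w)\le C. \tag{2.6}$$

Since $|b_\lambda|\le C\|b\|_*$, the shrinkage formula gives, for large $n$,

$$\int e=0,\qquad |e_\lambda|\le2\alpha,\qquad r_\lambda=0\ \text{ whenever }|(f-w)_\lambda|\le\alpha/2. \tag{2.7}$$

### 2.3 Gibbs oscillations

A Gibbs oscillation becomes narrower but keeps its amplitude. To measure it we use the truncated variation, which is familiar in one dimension [14]:

$$TV_\delta(u)=\inf\{TV(g):\ \|g-u\|_\infty\le\delta\}.$$

**Definition 2.1.** Let $u_n\to f$ in $L^1$. The sequence is *Gibbs-free* if $\limsup_nTV_\delta(u_n)\le TV(f)$ for every $\delta>0$. It *rings* if $\liminf_nTV_\delta(u_n)>TV(f)$ for some $\delta>0$.

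This notion controls the classical overshoot. If $(u_n)$ is Gibbs-free, there are $g_n$ with $\|g_n-u_n\|_\infty\to0$ and $TV(g_n)\to TV(f)$. If $f\le m$, lower semicontinuity applied to $\min(g_n,m)$ gives $TV((g_n-m)_+)\to0$. By the coarea formula, $\{u_n>m+\delta\}$ then lies in a set whose area and perimeter tend to zero.

### 2.4 Piecewise smooth images

**Definition 2.2.** A bounded $f\in BV(\Omega)$ is *piecewise smooth* if

$$Df=F\,dx+\mu,\qquad \mu=h\,\nu\,\mathcal H^1|_\Gamma,$$

with the following properties.

1. $\Gamma$ is a finite union of compact embedded $C^3$ arcs, with unit tangent $\tau$ and unit normal $\nu$. The arcs meet only at endpoints, which they leave in distinct directions.
2. $F\in BV\cap L^\infty$, $h$ is Lipschitz on each arc, and $h\not\equiv0$.
3. Each arc either has nowhere vanishing curvature, or is real-analytic and is not a segment of rational or infinite slope.

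Put $R_l(\nu,t)=\int_{x\cdot\nu>t}\psi^l=\int_{x\cdot\nu=t}\Psi^l\cdot\nu\,d\mathcal H^1$. This function is Lipschitz, so $\sigma$ is Lipschitz. Also $\sigma>0$: if $\nu_1\ne0$, say, the entire function $t\mapsto\hat\psi(t\nu_1)\hat\phi(t\nu_2)$ is not identically zero.

For a piecewise smooth $f$, let $\varsigma=\operatorname{sign}h$ and

$$\Sigma=\int_\Gamma\sigma(\nu)|h|\,d\mathcal H^1,\qquad \kappa_-(f)=\frac12\min_\Gamma\sigma(\nu).$$

Let $\kappa_+(f)$ be the radius of the smallest disc that contains the origin and all the vectors $\varsigma\sigma(\nu)\nu$ along $\Gamma$. Then $\kappa_c\le\kappa_-(f)\le\kappa_+(f)\le\max\sigma$.

## 3 A dual field for edges

Fix a piecewise smooth $f$ and a small $\varepsilon>0$. Constants $C$ do not depend on $\varepsilon$, and $\alpha$ is small depending on $\varepsilon$. We write $O(\alpha^+)$ for a quantity bounded by $C_\varepsilon\alpha^{c_\varepsilon}$ with $c_\varepsilon>0$. Multiplication by $L$ preserves this property.

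Let $N=N(\varepsilon)$ be the integer chosen in the next proof. By property 3 there are a finite set $Z\subset\Gamma$, containing all endpoints, and an integer $p\ge1$ such that

$$|k\cdot\tau|\ge c_\varepsilon\operatorname{dist}(\cdot,Z)^p\qquad\text{for }k\in\mathbb Z^2,\ 0<|k|\le N.$$

Put

$$a=\frac{\varepsilon^4}{p+1},\qquad M=\alpha^{-\varepsilon^4},\qquad \Gamma'=\{x\in\Gamma:\operatorname{dist}(x,Z)\ge\alpha^a\}.$$

Let $I_0$ and $I_1$ be the sets of integers in $[\varepsilon L,(1-\varepsilon)L]$ and $[2\varepsilon L,(1-2\varepsilon)L]$, respectively. Finally, let $c_\lambda=\int_\Gamma\Psi_\lambda\cdot\nu\,d\mathcal H^1$.

**Lemma 3.1.** *Let $j\in I_1$ and $s=2^{-j}$. Let $\Gamma_0\subset\Gamma'$ be a subarc of length $Ms$ with initial normal $\nu_0$. Summing over the $\lambda$ of level $j$ for which the support of $\Psi_\lambda$ meets $\Gamma_0$, we have*

$$\sum|c_\lambda|=Ms\,\big(\sigma(\nu_0)+O(\varepsilon)\big). \tag{3.1}$$

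*Consequently $\sum_{|\lambda|<L}|f_\lambda|\le(\Sigma+C\varepsilon)L$.*

*Proof.* Let $x_0$ be the initial point and $\tau_0$ the tangent there. After dilation by $1/s$, the arc is within $O(M^2s)=o(1)$ of its tangent line in $C^1$. Hence

$$c_\lambda/s=R_l\big(\nu_0,(x_0/s-k)\cdot\nu_0\big)+o(1)$$

for each of the $O(M)$ relevant indices.

Take a smooth bump $\eta$ of integral one. Let $G$ be the $\mathbb Z^2$-periodization of $\sum_l|R_l(\nu_0,x\cdot\nu_0)|\,\eta(x\cdot\tau_0)$. Then

$$\frac1{Ms}\sum|c_\lambda|=\frac1M\int_0^MG(x_0/s+t\tau_0)\,dt+o(1).$$

The function $G$ has mean $\sigma(\nu_0)$, and it is bounded and Lipschitz uniformly in $\nu_0$. Choose $N$, independently of $\nu_0$, so that a Fejér mean with frequencies $|k|\le N$ approximates $G$ within $\varepsilon$. Each nonzero frequency contributes $O(1/(M|k\cdot\tau_0|))=O(\alpha^+)$ to the average. This proves (3.1).

Next, $f_\lambda=\int\Psi_\lambda\cdot F\,dx+\int_\Gamma h\,\Psi_\lambda\cdot\nu\,d\mathcal H^1$. Since $\Psi_\lambda$ has mean zero, the first terms add up to $O(2^{-j})$ on level $j$. For $j\in I_1$, cover all of $\Gamma$ but a length $o(1)$ by disjoint subarcs as above. On each of them $h$ is almost constant, so $\sum_{|\lambda|=j}|f_\lambda|\le\Sigma+C\varepsilon$. By (2.1), the other levels below $L$ contribute at most $C\varepsilon L$. □

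Near $\Gamma'$ we use arclength $t$ and signed distance $d$ as coordinates, and we extend functions on $\Gamma$ constantly along normals. Choose $\theta(t)\in[0,1]$ such that

- $|\theta'|\le C\alpha^{-a}$;
- $\theta=0$ where $\operatorname{dist}(\cdot,Z)\le2\alpha^a$ or $|h|\le\alpha^a$;
- $\theta=1$ where $\operatorname{dist}(\cdot,Z)\ge3\alpha^a$ and $|h|\ge2\alpha^a$.

Then $\int_\Gamma(1-\theta)|h|\,d\mathcal H^1=O(\alpha^+)$. Let $T=\{\theta(t)>0,\ |d|<\alpha^{2a}\}$. The parts of $T$ belonging to different arcs are disjoint.

**Lemma 3.2.** *There is a continuous field $X=\chi(d)\nu+Y$ on $T$, vanishing for $|d|\ge\alpha^\varepsilon$, with the following properties.*

*(i) $0\le\chi\le1$, $\chi=1$ and $Y=0$ on $\Gamma$, and $|Y|\le\varepsilon\chi(1-\chi)+O(\alpha^+)$.*

*(ii) Let $q=\theta q_0$, where $|q_0|\le C$ and $|\nabla q_0|\le C\alpha^{-2a}$ on $T$. Extend $qX$ by zero. Then $\|\operatorname{div}(qX)\|_2^2\le C\alpha^{\varepsilon-1}$, and for all $\lambda$*

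$$|\langle\operatorname{div}(qX),\psi_\lambda\rangle|\le\frac1L\Big(\sup_\Gamma\frac{|q|}{\sigma(\nu)}+C\varepsilon\Big). \tag{3.2}$$

*The left side is $O(\alpha^+)$ if $2^{-|\lambda|}\ge\alpha^{\varepsilon/2}$.*

*Proof.* All lengths in the construction are $O(\alpha^{\varepsilon/2})$, so the ends of $\Gamma'$ play no role. Let $\chi_*\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal one on $[-\frac12,\frac12]$. Put $\chi_j=\chi_*(2^jd)$.

Suppose that a field $U$ is supported in $\{|d|\le2^{-j}\}$ and satisfies $|U|\le H$ and $|\operatorname{div}U|\le H2^j$. Estimating $\int U\cdot\nabla\psi_\lambda$ for $|\lambda|\le j$, and $\int\psi_\lambda\operatorname{div}U$ otherwise, gives

$$|\langle\operatorname{div}U,\psi_\lambda\rangle|\le CH\,2^{-|j-|\lambda||}. \tag{3.3}$$

*One scale.* Let $j\in I_1$ and $s=2^{-j}$. For each $\lambda$ of level $j$ whose support meets $\Gamma'$, let $\nu_\lambda$ be the normal at a point of the intersection. Put

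$$W=\sum_\lambda\frac{\operatorname{sign}c_\lambda}{\sigma(\nu_\lambda)}\Psi_\lambda.$$

Then $|W|\le C$, $|\nabla W|\le C/s$, and $W$ is supported in $\{|d|\le Cs\}$.

On $\Gamma$ write $W=\omega(t)\nu+B(t)\tau$, and let $\bar\omega(t)$ be the mean of $\omega$ over $[t,t+Ms]$. Only $O(1)$ supports contain an end of this window, so (3.1) gives $\bar\omega=1+O(\varepsilon)$. The function

$$A(t)=\int_0^{Ms}\Big(\frac{t'}{Ms}-1\Big)\omega(t+t')\,dt'$$

satisfies $A'=\omega-\bar\omega$ and $|A|\le CMs$. Define

$$S=A(t)\chi_*\Big(\frac d{Ms}\Big)-d\,B(t)\chi_j,\qquad X_j=W-\big[(\partial_\tau S)\nu-(\partial_\nu S)\tau\big]+(1-\bar\omega)\chi_j\nu.$$

The bracket is a rotated gradient, so it is divergence free. It is also bounded. For $|d|\le s/2$ it equals $(\omega-\bar\omega)\nu+B\tau+O(|d|/s)$. Therefore

$$|X_j-\chi_j\nu|\le C\min(1,|d|/s)\,\mathbf 1_{\{|d|\le Ms\}}, \tag{3.4}$$

$$\operatorname{div}X_j=-\sum_\lambda\frac{\operatorname{sign}c_\lambda}{\sigma(\nu_\lambda)}\psi_\lambda+\operatorname{div}\big((1-\bar\omega)\chi_j\nu\big). \tag{3.5}$$

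Since $\bar\omega$ is constant along normals, the last field satisfies (3.3) with $H=C\varepsilon$.

*All scales.* Put

$$X=\frac{1-\varepsilon}{|I_1|}\sum_{j\in I_1}X_j+\frac\varepsilon{|I_0|}\sum_{j\in I_0}\chi_j\nu,\qquad \chi=\frac{1-\varepsilon}{|I_1|}\sum_{j\in I_1}\chi_j+\frac\varepsilon{|I_0|}\sum_{j\in I_0}\chi_j.$$

By (3.4), $|Y|\le C(1+\log M)/L\le C\varepsilon^4$ everywhere. Moreover $Y=0$ for $|d|\ge\alpha^{3\varepsilon/2}$, and $Y=O(\alpha^+)$ for $|d|\le\alpha^{1-3\varepsilon/2}$. In the remaining range, the sum over $I_0$ ensures $\min(\chi,1-\chi)\ge\varepsilon^2/3$. This proves (i).

Each layer has divergence $O(2^j)$ on a strip of width $O(2^{-j})$, and $2^j\le\alpha^{\varepsilon-1}$. This gives the $L^2$ bound in (ii).

If $2^{-|\lambda|}\ge\alpha^{\varepsilon/2}$, then $|\int qX\cdot\nabla\psi_\lambda|\le C2^{|\lambda|}\alpha^\varepsilon=O(\alpha^+)$. Otherwise we replace $q$ in this integral by its value at a point of the support of $\Psi_\lambda$, taken on $\Gamma$ if possible. The error is $O(\alpha^{\varepsilon/2-2a})=O(\alpha^+)$. Now (3.2) follows from (3.3), (3.5) and orthonormality. □

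## 4 Absence of Gibbs oscillations

### 4.1 A truncation argument

**Lemma 4.1.** *If $\int_{\{|e_n|>\delta\}}|\nabla r_n|\,dx\to0$ for every $\delta>0$, then $(u_n)$ is Gibbs-free.*

*Proof.* Let $e''$ be $e$ clipped to $[-\delta,\delta]$, and let $e'=e-e''$. Apply (2.4) to $(w-e',r)$. Since $ee'\ge0$,

$$TV(w)-TV(w-e')\le\beta^{-1}\|b\|_*TV(e').$$

We claim that

$$TV(f+e')-TV(f)\le TV(w)-TV(w-e')+2\int_{\{|e|>\delta\}}|\nabla r|\,dx. \tag{4.1}$$

Note that $w=f-r+e$, that $w-e'=f-r+e''$, and that $r\in W^{1,1}$. We use the chain rule in BV [1, Theorem 3.99].

The diffuse part of $De'$ is that of $De$ restricted to $\{|e|>\delta\}$, and $De''$ carries the rest. On that set, the diffuse contributions to the two differences in (4.1) differ by at most $2|\nabla r|\,dx$. Off that set both vanish.

On the jump set of $e$, the jumps $[e']$ and $[e'']$ have the same sign. By convexity,

$$|[f]+[e']|-|[f]|\le|[f]+[e'']+[e']|-|[f]+[e'']|.$$

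This proves (4.1). Since $TV(e')\le TV(f+e')+TV(f)$, we obtain $\limsup TV(f+e')\le TV(f)$. Finally, $\|f+e'-u\|_\infty\le\delta$. □

### 4.2 Bounded ratio

The next proof uses the passage from convergence of $\ell^1$ norms to strong convergence, as does Theorem 4.3 of [19].

**Theorem 4.1.** *Assume (2.3) and that $\beta_n/\alpha_n$ is bounded. Then $(u_n)$ is Gibbs-free for every $f\in BV(\Omega)$.*

*Proof.* It suffices to argue along subsequences. By (2.6) we may assume that $\Lambda$ converges, that $r\to r_\infty$ in $L^1$ with $\|r_\infty\|_{\ell^1}<\infty$, and that $w\to f-r_\infty$ in $L^1$. Applying (2.4) to $(f-r_\infty,r_\infty)$ gives

$$\|r\|_{\ell^1}+\Lambda TV(w)\le\|r_\infty\|_{\ell^1}+\Lambda TV(f-r_\infty)+o(1).$$

By lower semicontinuity of $TV$, we get $\limsup\|r\|_{\ell^1}\le\|r_\infty\|_{\ell^1}$. Hence $r\to r_\infty$ in $\ell^1$, and so in $W^{1,1}$. The area of $\{|e|>\delta\}$ tends to zero, so Lemma 4.1 applies. □

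### 4.3 Logarithmic ratio

When $\Lambda\to\infty$, the bound (2.6) no longer gives compactness in $\ell^1$. We show instead that the fine scales of $r$ carry almost no mass.

**Theorem 4.2.** *Assume (2.3). Let $f$ be piecewise smooth and $\limsup\kappa_n<\kappa_-(f)$. Then:*

*(i) there are $c,C>0$ such that $\|u_n-f\|_2^2\le C(\alpha_n^{1+c}+\|b_n\|_*)$ for large $n$;*

*(ii) $(u_n)$ is Gibbs-free;*

*(iii) if also $\beta_n/\alpha_n\to\infty$, then $(w_n)$ is precompact in $L^1$, and each limit point minimizes $|Dg-\mu|(\Omega)$ over $g\in BV(\Omega)$.*

*Proof.* Fix $\varepsilon$ small in terms of $\kappa_-(f)-\limsup\kappa_n$. For an integer $i\in[aL,2aL]$, let $K=K_{2^{-i}}$ and

$$m_j=\sum_{|\lambda|=j}|r_\lambda|,\qquad S_i=\sum_{j>i}m_j,\qquad D_i=\sum_j2^{-\gamma|j-i|}m_j.$$

We compare $(w,r)$ with $(f-Kr,Kr)$, which puts the whole edge into the cartoon.

*Step 1: the competitor.* By Lemma 2.1,

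$$\|r\|_{\ell^1}-\|Kr\|_{\ell^1}\ge S_i-CD_i,\qquad \|r-Kr\|_{\ell^1}\le C(S_i+D_i). \tag{4.2}$$

Since $r=f-w+e$, the bounds (2.6) give $TV(Kr)\le C+C2^i\|e\|_2\le C$. Hence

$$TV(e)\le C(1+S_i+D_i). \tag{4.3}$$

Write $\|K(F-\nabla r)\|_{L^1}=\int\zeta\cdot(F-\nabla r)\,dx$, where $\zeta$ is $K$ applied to a field of length at most one. Then $|\zeta|\le1$ and $|\nabla\zeta|\le C\alpha^{-2a}$. As $\|F-KF\|_{L^1}\le C2^{-i}$,

$$TV(f-Kr)=|\mu|(\Omega)+\|F-K\nabla r\|_{L^1}\le|\mu|(\Omega)+\int\zeta\cdot(F-\nabla r)\,dx+O(\alpha^+). \tag{4.4}$$

*Step 2: a lower bound for $TV(w)$.* Put $z=\zeta$ outside $T$, and on $T$ put

$$z=(1-\theta)\zeta+\theta\big[(1-\chi)\zeta+\chi\varsigma\nu+(\varsigma-\zeta\cdot\nu)Y\big].$$

Expanding the square gives

$$|(1-\chi)\zeta+\chi\varsigma\nu|\le1-\chi(1-\chi)(1-\varsigma\zeta\cdot\nu).$$

Since $|\varsigma-\zeta\cdot\nu|=1-\varsigma\zeta\cdot\nu$, Lemma 3.2(i) implies $|z|\le1+O(\alpha^+)$. Also $\int z\cdot d\mu\ge|\mu|(\Omega)-O(\alpha^+)$. As $z$ is continuous with bounded divergence, and $w=f-r+e$,

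$$TV(w)\ge|\mu|(\Omega)+\int z\cdot(F-\nabla r)\,dx-\|\operatorname{div}z\|_2\|e\|_2-O(\alpha^+). \tag{4.5}$$

Now

$$z-\zeta=qX-\theta\chi(\zeta\cdot\tau)\tau,\qquad q=\theta(\varsigma-\zeta\cdot\nu),\qquad |q|\le2.$$

Since $\tau\cdot\nabla\chi=0$, the tangential term has divergence $O(\alpha^{-2a})$ on a strip of width $2\alpha^\varepsilon$. The wavelet coefficients of this divergence are therefore $O(\alpha^+)$. Also $\int|z-\zeta||F|\,dx=O(\alpha^+)$.

Subtract (4.5) from (4.4) and expand $r$ in wavelets. Lemma 3.2(ii) and $\|r\|_{\ell^1}\le CL$ give

$$TV(f-Kr)-TV(w)\le\Big(\frac1{\kappa_-(f)}+C\varepsilon\Big)\frac{S_i}L+C\alpha^{(\varepsilon-1)/2}\|e\|_2+O(\alpha^+). \tag{4.6}$$

*Step 3: iteration over scales.* By (2.4),

$$\|e\|_2^2+\alpha\big(\|r\|_{\ell^1}-\|Kr\|_{\ell^1}\big)\le\beta\big(TV(f-Kr)-TV(w)\big)+\|b\|_*TV(e).$$

Insert (4.2), (4.3) and (4.6), and divide by $\alpha$. By Young's inequality, the term linear in $\|e\|_2$ is at most $\|e\|_2^2/(2\alpha)+O(\alpha^+)$. The coefficient of $S_i$ on the right is $\kappa/\kappa_-(f)+C\varepsilon+o(1)$, which stays below one by a fixed margin. With constants now depending on that margin,

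$$\alpha^{-1}\|e\|_2^2+S_i\le C(D_i+\Delta),\qquad \Delta=O(\alpha^+)+\|b\|_*/\alpha, \tag{4.7}$$

uniformly in $i$.

Let $Q_i=\sum_jm_j/(1+2^{\gamma(i-j)})$. Comparing weights shows that

$$Q_i\le S_i+D_i\le4Q_i,\qquad D_i\le C(Q_i-Q_{i+1}).$$

Thus (4.7) implies $Q_{i+1}\le(1-1/C)Q_i+C\Delta$. We start from $Q_i\le CL$ and iterate about $aL$ times. At $i=\lfloor2aL\rfloor$ we obtain

$$\alpha^{-1}\|e\|_2^2+S_i+D_i\le O(\alpha^+)+C\|b\|_*/\alpha\longrightarrow0. \tag{4.8}$$

This proves (i). We keep this value of $i$.

*Step 4: the remaining assertions.* The set $\{|e|>\delta\}$ has area at most $C\alpha/\delta^2$, and $|\nabla\psi_\lambda|\le C4^{|\lambda|}$. Hence

$$\int_{\{|e|>\delta\}}|\nabla r|\,dx\le C\delta^{-2}\alpha^{1-4a}L+CS_i\longrightarrow0.$$

Lemma 4.1 gives (ii).

Suppose that $\Lambda\to\infty$. By (4.3) and (4.8), $TV(e)$ is bounded. For any smooth $g$ of mean zero, (2.4) applied to $(f-g,g)$ gives

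$$TV(w)\le|\mu|(\Omega)+\|F-\nabla g\|_{L^1}+o(1).$$

By (4.6) and (4.8),

$$TV(w)\ge|\mu|(\Omega)+\|F-\nabla Kr\|_{L^1}-o(1).$$

So $Kr$ is a minimizing sequence for $g\mapsto|F\,dx-Dg|(\Omega)$ over smooth $g$. By mollification, the infimum over $BV$ is the same. The sequence $Kr$ is bounded in $BV$, and $f-w-Kr\to0$ in $L^1$. Lower semicontinuity now gives (iii). □

For example, if $f$ is the sum of a piecewise constant image and a smooth one, then (iii) says that $w_n$ converges to the piecewise constant part, up to an additive constant.

**Remark 4.1.** Property 3 of Definition 2.2 is needed only for the sharp constant. Without it, let $Z$ be the set of endpoints and take $X=|I_0|^{-1}\sum_{I_0}\chi_j\nu$. Then $Y=0$, and (3.3) gives the bound $C/L$ in place of (3.2). So Theorem 4.2 still holds with $\kappa_-(f)$ replaced by some positive constant.

## 5 Presence of Gibbs oscillations

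### 5.1 A local criterion

Call a compact $C^1$ arc $\Gamma_0$ an *oblique edge* of $f$ if its normal is nowhere parallel to a coordinate axis, and $f$ is continuous up to a slightly longer arc from either side, with nowhere vanishing jump. We orient $\nu$ so that the jump is positive.

**Lemma 5.1.** *Let $f\in BV\cap L^\infty$ have an oblique edge $\Gamma_0$. Let $u_n=w_n+r_n\to f$ in $L^2$, with $w_n\in BV$, satisfy (2.7). Suppose that there are sets $\Gamma_n\subset\Gamma_0$, of length bounded below, such that for every $R$*

$$\int_{\Gamma_n}|Dw_n|\big(B(x,R\alpha_n)\big)\,d\mathcal H^1(x)=o(\alpha_n). \tag{5.1}$$

*Then $(u_n)$ rings, and $\|u_n-f\|_2^2\ge c\alpha_n$ for large $n$.*

*Proof.* By (2.2), we can choose $s=2^{-J}$ comparable to $\alpha$ such that $|f_\lambda|\le\alpha/4$ for $|\lambda|\ge J$. By (2.7),

$$\|P_je\|_\infty\le C\alpha2^j\qquad\text{for all }j. \tag{5.2}$$

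We claim that there is an $R$ with the following property for large $n$. If $x\in\Gamma_0$, $B=B(x,Rs)$, $|Dw|(B)\le s/R$, and $g\in BV$ satisfies $\|g-u\|_\infty\le1/R$, then

$$|Dg|(B)-\nu(x)\cdot Dg(B)\ge s/R,\qquad \int_Be^2\,dx\ge s^2/R. \tag{5.3}$$

Otherwise there are counterexamples with $R\to\infty$ and $Rs\to0$. Dilate by $1/s$ about the point of $s\mathbb Z^2$ nearest to $x$, and pass to a subsequence. The dilates of $f$ converge locally in $L^1$ to a step function $f_\infty$. It has a nonzero jump across a line with normal $\nu$, and $\nu_1\nu_2\ne0$. By (5.2), the dilates of $P_Ju$ converge locally uniformly to a bounded $C^1$ function

$$U(x)=\sum_kU_k\,\phi(x_1-k_1)\phi(x_2-k_2).$$

Fix a disc in the dilated variables, and let $\psi_\lambda$ with $|\lambda|\ge J$ have support meeting it. For large $R$ we have $|w_\lambda|\le Cs/R\le\alpha/4$, and so $r_\lambda=0$. Thus $u-P_Ju=w-P_Jw$ on this disc. By Poincaré's inequality, the dilates of the right side tend to zero in $L^1$. Hence the dilates of $u$ and of $g$ converge to $U$ locally in $L^1$.

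If the second inequality in (5.3) fails along the sequence, then $U=f_\infty$. This is impossible because $U$ is continuous.

If the first fails, lower semicontinuity gives $\nabla U=|\nabla U|\nu$. So $U(x)=V(x\cdot\nu)$, with $V$ bounded and monotone. Varying $x_2$, we see that every translate of $V(\nu_1\,\cdot)$ is a combination of integer translates of $\phi$. On a bounded interval such combinations form a finite-dimensional space.

Let $\tilde V$ be a mollification of $V(\nu_1\,\cdot)$. Its derivatives lie in the same space, so they are linearly dependent on each bounded interval. Hence $\tilde V$ is analytic and solves a nontrivial linear differential equation with constant coefficients on $\mathbb R$. Its derivative is an integrable solution, and so vanishes by the Fourier transform. Therefore $U$ is constant.

Now test $e$ against scaling functions of level $J-m$ and integral one, supported on either side of the edge. By (5.2), both values of $f_\infty$ are within $C2^{-m}$ of the constant $U$. For large $m$ this is a contradiction, and the claim follows.

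By (5.1) and Chebyshev's inequality, there are at least $c/(Rs)$ disjoint discs to which the claim applies. Summing the second inequality in (5.3) gives $\|e\|_2^2\ge c\alpha$. Summing the first gives a total of at least some $c_0>0$.

Given $\eta>0$, the theorems of Lusin and Tietze, followed by mollification, provide a smooth field $z$ with

$$|z|\le1,\qquad |z-\nu|\le\eta\ \text{ on }\Gamma_0,\qquad \int z\cdot Df\ge TV(f)-\eta.$$

Let $\|g-u\|_\infty\le\delta\le1/R$. The measure $|Dg|-z\cdot Dg$ is nonnegative, and for large $n$ it has mass at least $c_0-2\eta TV(g)$ on the discs. Therefore

$$(1+2\eta)TV(g)\ge TV(f)+c_0-\eta-\|\operatorname{div}z\|_\infty(\delta+\|e\|_{L^1}).$$

Choosing first $\eta$ and then $\delta$ small shows that $(u_n)$ rings. □

**Corollary 5.1.** *If $f\in BV\cap L^\infty$ has an oblique edge, then its soft and hard wavelet thresholdings ring as the threshold $\alpha$ tends to zero.*

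*Proof.* Apply Lemma 5.1 with $w_n$ equal to the mean of $f$. □

### 5.2 Rough edges

We next show that Theorem 4.1 is sharp.

**Theorem 5.1.** *Let $\alpha_n,\beta_n\to0$ with $\beta_n/\alpha_n$ unbounded, and let $b_n=0$. Then there is a set with $C^1$ boundary such that, for its indicator function $f$, a subsequence of $(u_n)$ rings.*

*Proof.* We first show that the cartoon cannot turn at small scales. Let $\|f\|_\infty+TV(f)\le C$, and let $K=K_\rho$ with $2\alpha\le\rho<1$. Put $v=f-u$. By (2.4),

$$\beta\big(TV(w)-TV(Kw)\big)\le\langle v,w-Kw\rangle.$$

Here $v_\lambda$ is $(f-w)_\lambda$ clipped to $[-\alpha,\alpha]$.

By (2.1), a level with $2^{-j}\ge\alpha$ contributes at most $C\alpha\min(1,2^j\rho)$ to the right side. On the finer levels, $v_\lambda w_\lambda\le v_\lambda f_\lambda-v_\lambda^2\le f_\lambda^2/4$, and these terms add up to $O(\alpha)$ by (2.2). On those levels also $\sum|(Kw)_\lambda|\le C\alpha/\rho$, by (2.1).

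Write $TV(Kw)=\int\zeta\cdot Dw$ with $|\zeta|\le1$ and $|\nabla\zeta|\le C/\rho$, and let $\xi=Dw/|Dw|$. We have shown that

$$\int(1-\zeta\cdot\xi)\,d|Dw|\le C\Lambda^{-1}\log(\rho/\alpha). \tag{5.4}$$

Let $H_m=8^m$ and $\vartheta_m=2^{-m-1}$ for $m\ge1$. Choose $n_m$ inductively so that

$$\Lambda_{n_m}\ge H_m^3,\qquad H_m^2\alpha_{n_m}\le\alpha_{n_{m-1}},$$

with $\alpha_{n_0}$ read as $1/100$. Choose $\ell_m\in[H_m\alpha_{n_m},2H_m\alpha_{n_m}]$ such that $1/(2\pi\ell_m)$ is an integer. Put

$$G(t)=t+\sum_m\vartheta_m\ell_m\sin(t/\ell_m),\qquad f=\mathbf 1_{\{x_2-G(x_1)\in(0,1/2)\bmod1\}}.$$

Then $G\in C^1$ and $\frac12\le G'\le\frac32$, so the graph of $G$ is an oblique edge.

Work at $n=n_m$, drop the index $m$ from $H,\vartheta,\ell$, and take $\rho=H^2\alpha$. The right side of (5.4) is $O(H^{-2})$. The $m$-th partial sum $G_m$ satisfies $|G-G_m|\le\alpha$ and $|G_m''|\le C/\ell$. Put

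$$E=(1,G_m'(x_1)),\qquad D=x_2-G_m(x_1)\pmod 1.$$

Fix $R$. Let $k\colon\mathbb R/\mathbb Z\to[0,1]$ be smooth, equal to one on $[-R\alpha,R\alpha]$ and supported in twice that interval. Let $\Pi$ be the primitive of $k-\int k$ with $\Pi(0)=0$, so that $|\Pi|\le CR\alpha$.

The rotated gradient of $(\zeta\cdot E)\Pi(D)$ has zero integral against $Dw$. Up to sign it equals $k(D)(\zeta\cdot E)E+O(R/H)$. We also have $|\xi-\zeta|^2\le2(1-\zeta\cdot\xi)$ and $1-|\zeta|\le1-\zeta\cdot\xi$. So (5.4) and the Cauchy–Schwarz inequality yield

$$\int_{\{|D|\le R\alpha\}}\big[(\zeta\cdot E)^2+1-|\zeta|\big]\,d|Dw|\le CR/H. \tag{5.5}$$

Over one period $2\pi\ell$ of the curve, $\zeta$ and $G_{m-1}'$ vary by $O(1/H)=o(\vartheta)$. Consider the two thirds of the period on which $\cos(x_1/\ell)\ge\frac12$ and $\cos(x_1/\ell)\le-\frac12$. The directions of $E$ on these two arcs are separated by an angle $c\vartheta$. Hence the bracket in (5.5) is at least $c\vartheta^2$ near one of them.

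Let $\Gamma_n$ consist of the middle halves of the arcs so selected, one in each period. Its length is bounded below. By Fubini's theorem and (5.5) with a larger $R$, the left side of (5.1) is at most $C_R\,\alpha/(H\vartheta^2)=o(\alpha)$. Lemma 5.1 applies. □

### 5.3 The sharp logarithmic threshold

**Theorem 5.2.** *Assume (2.3). Let $f$ be piecewise smooth and $\liminf\kappa_n>\kappa_+(f)$. Then $TV(w_n)\to0$, the sequence $(u_n)$ rings, and $\|u_n-f\|_2^2\ge c\alpha_n$ for large $n$.*

*Proof.* Up to a constant, the objective in (1.1) is

$$\tfrac12\|e\|_2^2+\alpha\|r\|_{\ell^1}+\beta TV(w)-\langle b,e\rangle.$$

Compare it with its value at the pair whose cartoon is constant and whose sum is $P_{\lceil L\rceil}f$. Lemma 3.1, (2.1), (2.2) and (2.5) give

$$\tfrac12\|e\|_2^2+(1-o(1))\big(\alpha\|r\|_{\ell^1}+\beta TV(w)\big)\le\alpha L(\Sigma+C\varepsilon). \tag{5.6}$$

In particular, $\|r\|_{\ell^1}\le CL$.

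Take $z=\theta\varsigma\sigma(\nu)X$, and let $z_0$ be the centre of the disc defining $\kappa_+(f)$. By Lemma 3.2(i) and convexity of the disc, $|z-z_0|\le\kappa_+(f)+C\varepsilon$. Also $\int z\cdot Df\ge\Sigma-o(1)$ and $\int z_0\cdot Dw=0$. Write $f=w+r-e$ and use Lemma 3.2(ii) to obtain

$$\alpha L(\Sigma-o(1))\le\alpha L(\kappa_+(f)+C\varepsilon)TV(w)+(1+C\varepsilon)\alpha\|r\|_{\ell^1}+\tfrac12\|e\|_2^2+C\alpha^{1+\varepsilon}L^2.$$

Together with (5.6), this gives

$$\big((1-o(1))\kappa-\kappa_+(f)-C\varepsilon\big)TV(w)\le C\varepsilon+o(1).$$

Since $\varepsilon$ is arbitrary, $TV(w)\to0$.

By Definition 2.2, $\Gamma$ contains an oblique edge $\Gamma_0$. By Fubini's theorem, (5.1) holds with $\Gamma_n=\Gamma_0$, so Lemma 5.1 applies. □

We can now state the main result.

**Theorem 5.3.** *Assume (2.3), let $\kappa_n=\beta_n/(\alpha_n\log_2(1/\alpha_n))$, and let $\kappa_c$ be given by (1.2).*

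*(i) If $\limsup\kappa_n<\kappa_c$, then for every piecewise smooth $f$ the sequence $(u_n)$ is Gibbs-free and $\|u_n-f\|_2^2=o(\alpha_n)$.*

*(ii) If $\liminf\kappa_n>\kappa_c$, then for some piecewise smooth $f$ the sequence $(u_n)$ rings and $\|u_n-f\|_2^2\ge c\alpha_n$ for large $n$.*

*(iii) If $\liminf\kappa_n>\max\sigma$, the conclusion of (ii) holds for every piecewise smooth $f$.*

*Proof.* Parts (i) and (iii) follow from Theorems 4.2 and 5.2.

For (ii), the continuity of $\sigma$ provides a normal $\nu$ of irrational slope with $\sigma(\nu)/2<\liminf\kappa_n$. Let $g\ge0$ be smooth, supported in a small disc about $x_0$, and positive at $x_0$. Put $f=g\,\mathbf 1_{\{(x-x_0)\cdot\nu>0\}}$. This image is piecewise smooth, its edge is one segment, and its jump has one sign. Hence $\kappa_+(f)=\kappa_-(f)=\sigma(\nu)/2$, and Theorem 5.2 applies. □

## 6 Conclusions

Under the assumptions of Section 2, the observation of [19] that the hybrid model removes Gibbs oscillations is correct, but only in a definite range of parameters. For all BV images the ratio $\beta/\alpha$ must be bounded. For piecewise smooth images with curved or irrationally sloped edges, it may grow like $\kappa\log_2(1/\alpha)$ for any $\kappa<\kappa_c$, and $\kappa_c$ cannot be increased. When the ratio tends to infinity within this range, the model also separates a piecewise constant cartoon from smooth detail.

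Some questions remain open. We have not decided the critical case $\kappa=\kappa_c$, nor the behaviour of an individual image when $\kappa_-(f)\le\kappa\le\kappa_+(f)$. Definition 2.1 allows overshoot on sets of vanishing perimeter, for instance at corners. Our proofs also do not cover wavelets of Hölder regularity at most one, or noise comparable to the parameters.
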